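# The generalization gap of deep Bayesian networks at nearly linear width, and its estimation by the Langevin functional variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the generalization gap of fully trained deep Bayesian networks without linearizing them. Suppose that the activation is smooth and bounded and that the width is at least $n^{1+c}$, where $n$ is the sample size and $c>0$ is arbitrary. We prove that the Gibbs generalization gap equals the effective dimension of the infinite-width kernel, up to $o(n)$, for all bounded inputs and signals. This holds even where the posterior learns features and its predictions stay far from those of the Gaussian process. It can fail at any width proportional to $n$. For random inputs from any bounded distribution, we show that the leave-one-out formula of the output layer consistently estimates the test error, although the hidden layers were trained on the same data. Finally, we give conditions under which a Langevin functional variance estimates the gap, with no assumption on mixing. The proofs enclose the learned kernel between two matrices that carry only $o(n)$ nats of information.

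*Keywords:* Bayesian neural networks, Degrees of freedom, Feature learning, Langevin dynamics.

## 1 Introduction

An overparameterized network reproduces part of the noise in its training labels. Its training error therefore understates its prediction error, often by a constant amount per observation. To assess the network without setting data aside, one has to know this difference, the generalization gap.

Classical statistics supplies several corrections, including $C_p$ (Mallows, 1973), AIC (Akaike, 1974) and Stein's unbiased risk estimate (Stein, 1981). For singular Bayesian models of fixed dimension, Watanabe (2010a, 2010b) showed that the right correction is a posterior variance, the functional variance (FV).

Okuno and Yano (2021) carried this idea to overparameterized models. They proved that FV is asymptotically unbiased for linear regression with a trace-bounded covariance, where the total gap remains bounded. They also proposed computing it along a Langevin trajectory. For neural networks, their method rests on a linearization argument and on experiments.

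The theory of wide networks does not fill this hole. Convergence of the posterior to a Gaussian process is known for a fixed data set (Neal, 1996; Matthews et al., 2018; Hron et al., 2020, 2022). For growing $n$, Camilli et al. (2025) computed the Bayes-optimal error with Gaussian inputs and a matching teacher, in a regime where the network reduces to a generalized linear model. For general signals, the posterior need not approach the Gaussian process even when the width is much larger than $n$.

We show that the gap can be found without describing the predictions. For any fixed depth and any width $M\ge n^{1+c}$, the contributions are as follows.

- *A formula for the gap.* The Gibbs gap is $\operatorname{tr}\{K_\infty(K_\infty+I)^{-1}\}+o(n)$, where $K_\infty$ is the infinite-width kernel. The design is arbitrary, and the model need not be well specified.
- *Test error from one fit.* Leave-one-out validation of the output layer alone is consistent for the error on new inputs.
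- *Langevin estimation without mixing.* The Langevin iterate has the same gap as the exact posterior. Its functional variance estimates that gap when the hidden layers move slowly during the measurement. This condition holds for the one-hidden-layer network of Okuno and Yano with a common step size.

Section 2 states the results on the gap and the test error. Section 3 treats Langevin dynamics and compares the results with earlier methods. Section 4 gives two examples that delimit the theory, and Section 5 concludes. All proofs are in the supplementary material.

## 2 Theoretical results for the generalization gap

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, $\preceq$ for the Loewner order, and $\mathcal I$ for mutual information. For $A\succeq0$, let $H(A)=A(A+I)^{-1}$.

### 2.1 Problem setting

Let $X\in\mathbb R^{n\times d}$ have rows of norm at most one. Let the activation $\phi$ be smooth, with $\phi$ and each of its derivatives bounded; $\tanh$ is an example. The network has $L$ hidden layers of width $M$:
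$$
\Psi_0=X,\qquad \Psi_l=M^{-1/2}\phi(\Psi_{l-1}W_l)\in\mathbb R^{n\times M},\qquad f=\Psi_La\in\mathbb R^n .
$$
Its parameter is $\theta=(W,a)$, where $W=(W_1,\dots,W_L)$. We denote by $\gamma$ the standard Gaussian prior on $\theta$, and also its marginal on $W$. The quasi-posterior is
$$
\pi_y(d\theta)=\exp\{\mathcal F(y)-\|y-f\|^2/2\}\,\gamma(d\theta),
$$
where $\mathcal F(y)\ge0$ is the normalizing constant. Other fixed noise levels and prior variances amount to rescaling $y$ and the activations. The proofs allow the activation to vary by layer.

Put $K_l=\Psi_l\Psi_l^\top$ and $\Phi(A)=\mathbb E_{z\sim N(0,A)}[\phi(z)\phi(z)^\top]$. Define
$$
K_\infty=\Phi^{\circ L}(XX^\top),\qquad H_\infty=H(K_\infty),\qquad D=\operatorname{tr}H_\infty,\qquad H_W=H(K_L).
$$
Under $\pi_y$, the law of $f$ given $W$ is $N(H_Wy,H_W)$. Its mean $H_Wy$ is the ridge fit on the learned features.

Fix $c\in(0,1]$ and $B\ge1$. We use three conditions.

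- **(C1)** $y=\mu+\varepsilon$, where $X$ and $\mu$ are deterministic and $\|\mu\|^2\le Bn$. The $\varepsilon_i$ are independent, with mean $0$, variance $1$ and $\mathbb E\varepsilon_i^4\le B$.
- **(C2)** $M\ge n^{1+c}$.
- **(C3)** $W$ comes from a randomized training rule with $\mathbb E\,\mathrm{KL}(P_{W\mid\text{data}}\,\|\,\gamma)\le BMn^{-c}$.

Throughout, $C$ denotes a constant depending only on $\phi,L,c,B$, and $\kappa=c/130$. We have not optimized this exponent.

Jensen's inequality gives
$$
\max\{\mathcal F(y),\ \mathrm{KL}(\pi_y\|\gamma),\ \mathrm{KL}(\gamma\|\pi_y)\}\le\tfrac12\mathbb E_\gamma\|y-f\|^2\le C(n+\|y\|^2). \tag{1}
$$
Hence, under (C1) and (C2), a posterior draw satisfies (C3) after enlarging $B$.

As in Okuno and Yano (2021), the Gibbs generalization gap is
$$
\Delta=\tfrac12\mathbb E\|y^*-f\|^2-\tfrac12\mathbb E\|y-f\|^2=\mathbb E[\varepsilon^\top f],\qquad\theta\sim\pi_y,
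$$
where $y^*$ is an independent copy of $y$. We use the regression form of the functional variance (Watanabe, 2010b),
$$
\mathrm{FV}=\sum_{i=1}^n\operatorname{Var}_{\pi_y}(f_i).
$$

### 2.2 The gap and the functional variance

**Theorem 1.** Under (C1)–(C3), for every deterministic matrix $\Gamma$ with $\|\Gamma\|\le1$,
$$
\mathbb E\big|\varepsilon^\top\Gamma H_Wy-\operatorname{tr}(\Gamma H_\infty)\big|+\mathbb E\|H_W-H_\infty\|_*\le Cn^{1-\kappa}.
$$

**Corollary 2.** Under (C1) and (C2),
$$
|\Delta-D|\le Cn^{1-\kappa}.
$$
If the noise is Gaussian, then also $\mathbb E|\mathrm{FV}-\Delta|\le Cn^{1-\kappa}$.

To leading order, training the hidden layers adds no degrees of freedom. Theorem 1 controls the realized gap as well as its mean. For example, $\Gamma=I$ shows that the statistic $\|y-H_Wy\|^2+2D-n$ estimates the realized loss $\|H_Wy-\mu\|^2$ with mean absolute error $O(n^{1-\kappa})$.

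The nuclear-norm bound is the easy part of the theorem, and it does not imply the other part. A rank-one change of $H_W$ along $\varepsilon$ would alter the gap by order $n$. Changes of comparable effect do occur along the signal, as Proposition 1 shows. The following lemma rules them out along the noise.

**Lemma 3.** Assume (C2), fix $n$ or $2n$ inputs, and put $\delta=n^{-c/10}$. For any law $P_W$, there is a randomized map from $W$ to matrices $A_-,A_+\succeq0$, with diagonal entries at most $C$, such that
$$
\mathcal I(W;A_-,A_+)\le Cn\delta^2 .
$$
Moreover, for a deterministic $\rho\le C\delta$, with probability at least $1-C\delta-\delta^{-9}\mathrm{KL}(P_W\|\gamma)/M$,
$$
A_--\rho I\preceq K_L\preceq A_+,\qquad \operatorname{tr}(A_+-A_-)\le Cn\delta,\qquad \|K_L-K_\infty\|_*\le Cn\sqrt\delta. \tag{2}
$$

Under (C3), the failure probability is $O(\delta)$. The matrices $A_\pm$ are the kernels of two auxiliary networks of width $n\delta^{-3}\ll M$. These networks have enough neurons to approximate a kernel spectrally, but too few to carry much information. A small perturbation of the activation lets the Loewner inequalities pass through each nonlinear layer.

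**Remark 1 (The form of FV).** Okuno and Yano use the variance of the pointwise log-likelihood. Their Lemma 2 shows that this form can have a bias of order $n$ when leverages do not vanish, even in a linear model. The regression form is therefore the appropriate one when $\Delta$ is of order $n$.

### 2.3 The error on new inputs

Now let $(x_i,y_i)$ be i.i.d. from any distribution with $\|x\|\le1$ and $|y|\le B$. Let $\hat g$ be the network with hidden weights $W$ and output weights $(\Psi_L^\top\Psi_L+I)^{-1}\Psi_L^\top y$. Let $\ell(y,\hat y)\in[0,1]$ be $1$-Lipschitz in $\hat y$, and define
$$
\mathcal R=\mathbb E_{(x,y)}\,\ell(y,\hat g(x)),\qquad
\widehat{\mathcal R}=\frac1n\sum_{i=1}^n\ell\Big(y_i,\ y_i-\frac{y_i-\hat g(x_i)}{1-(H_W)_{ii}}\Big).
$$

**Theorem 4.** Under (C2) and (C3), $\ \mathbb E|\widehat{\mathcal R}-\mathcal R|\le Cn^{-\kappa}$.

The leverage $(H_W)_{ii}$ is the $i$-th term of the functional variance given $W$. The estimator removes each observation only from the output layer, so it requires no retraining. By (1), the theorem applies to hidden weights drawn from the posterior.

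## 3 Langevin functional variance

### 3.1 Langevin dynamics for the full network

Let $U(\theta)=\|y-f\|^2/2+\|\theta\|^2/2$, and consider
$$
da_t=-\nabla_aU\,dt+\sqrt2\,d\beta_t,\qquad dW_t=-\eta\nabla_WU\,dt+\sqrt{2\eta}\,d\beta'_t .
$$
Here $\beta,\beta'$ are independent Brownian motions, and $\eta\ge0$ is the relative step size of the hidden layers. This diffusion is reversible for $\pi_y$.

Write $f_t$ for the output at time $t$ and $m_t=H_{W_t}y$. A bar denotes the average over $[0,T]$. Define
$$
\mathrm{LFV}=\frac1T\int_0^T\|f_t-\bar f\|^2dt,\qquad V=\frac1T\int_0^T\|m_t-\bar m\|^2dt .
$$

### 3.2 Consistency without mixing

**Theorem 5.** Assume (C1), (C2), $T\ge1$ and $\mathbb E\,\mathrm{KL}(P_{\theta_0\mid y}\|\pi_y)\le Bn$. For every $\eta\ge0$,
$$
\mathbb E|\varepsilon^\top\bar f-\Delta|+\mathbb E|\mathrm{LFV}-V-\Delta|\le Cn\,(n^{-\kappa}+T^{-1/2}),
$$
and
$$
\mathbb EV\le Cn\,(n^{-\kappa}+n\eta T).
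$$
If $\theta_0\sim\pi_y$ and the noise is Gaussian, the term $n\eta T$ can be dropped.

By (1), the initial condition holds for a draw from the prior. It then holds after Langevin training of any duration and with any $\eta$, since the divergence from $\pi_y$ cannot increase.

The first bound shows that an iterate at a uniformly chosen time has the gap of the exact posterior, up to $o(n)$. The time needed for a given accuracy per observation does not depend on $n$, $d$ or $M$. Since $V\ge0$, LFV does not asymptotically underestimate the gap. It is consistent whenever $T\to\infty$ and $n\eta T\to0$.

**Remark 2 (A common step size).** The one-hidden-layer network of Okuno and Yano is parameterized by the output weights $a/\sqrt M$. Under our prior, one step size for all of its parameters corresponds to $\eta=1/M$, after a change of time. Thus $(\mathrm{LFV}-\Delta)/n\to0$ whenever $T\to\infty$ and $T=o(M/n)$.

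### 3.3 Comparison to existing methods

Naganuma et al. (2026) study Takeuchi's criterion for networks close to the linearized regime. Bellec and Tan (2024) and Han and Imaizumi (2025) estimate the risk along gradient descent, for linear models and for networks respectively, under random-matrix assumptions on the inputs. Bachmann et al. (2022) study leave-one-out error in the kernel regime. The preprint arXiv:2612.49118 extends generalized cross-validation to features with finitely many learned directions. Theorem 4 allows every layer to be learned and places no structure on the data distribution.

Tiwary et al. (2026) bound the Poincaré constant of the posterior at large width. Theorem 5 needs no such bound.

Several ideas in our proofs come from earlier work. Spectral approximation by sampled features is standard (Bach, 2017), and Vaintrob and Hänni (2026) subsample neurons to compress mean-field Bayesian networks. Bounding selection bias by information is due to Russo and Zou (2016) and Xu and Raginsky (2017), with a supersample version by Steinke and Zakynthinou (2020). Applied directly to the weights through (1), those bounds give only $\Delta=O(n)$.

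## 4 Examples

Both examples use $L=1$, $\phi=\tanh$ and Gaussian noise. The first shows that Corollary 2 is not a consequence of convergence to the Gaussian process.

**Proposition 1.** Let $c\le1/2$ and $n^{1+c}\le M\le n^{2-c}$. There are designs $X$, signals with $\|\mu\|^2\le n$, and a constant $c_0>0$ such that $D\ge c_0n$ and
$$
\mathbb P\big(\|\mathbb E_{\pi_y}f-H_\infty y\|^2\ge c_0n\big)\to1 .
$$

The second shows that the exponent in (C2) cannot be lowered to one.

**Proposition 2.** Let $X=I_n$ and $M=\lceil bn\rceil$, with $b>0$ fixed. There are constants $B,c_0>0$ such that, for all large $n$, some signal with $\|\mu\|^2\le Bn$ has $\Delta\ge D+c_0n$.

Both mechanisms are familiar in statistical physics. The first is the specialization of neurons (Rubin et al., 2024). The second is kernel renormalization (Li and Sompolinsky, 2021; Pacelli et al., 2023).

## 5 Conclusion

At width $n^{1+c}$, a deep Bayesian network responds to label noise as its infinite-width kernel does, even when it fits the signal differently. This yields a formula for the gap, a single-fit estimate of the test error, and a justification of the Langevin functional variance for nonlinear networks.

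Our error bounds are additive, so they give relative accuracy only when $D\gg n^{1-\kappa}$. We have not treated nonsmooth activations or time discretization. It also remains open whether $V=o(n)$ for fast hidden layers started away from equilibrium.

---

# Supplementary material

We take $n$ large, since bounded $n$ is covered by enlarging $C$. Recall that $\delta=n^{-c/10}$. We repeatedly use the entropy inequality
$$
\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F. \tag{3}
$$
The map $H$ is operator monotone. By the resolvent identity, it is $1$-Lipschitz in both the operator norm and the nuclear norm.

## A Proofs of the main theorems

We first give two supporting lemmas. We then prove the results of Section 2 assuming Lemma 3.

### A.1 Supporting lemmas

**Lemma 6** (Tropp, 2011). Let $Y_1,\dots,Y_N$ be adapted $q\times q$ matrices with $0\preceq Y_j\preceq RI$. Let $\bar Y_j$ be the mean of $Y_j$ given the past. For $s\in(0,1]$ and $t>0$, with probability at least $1-2qe^{-t}$,
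$$
(1-s)\sum\bar Y_j-\frac{Rt}sI\ \preceq\ \sum Y_j\ \preceq\ (1+s)\sum\bar Y_j+\frac{Rt}sI .
$$

*Proof.* By Lieb's concavity theorem, $\operatorname{tr}\exp\sum_{j\le k}\{\lambda Y_j-R^{-1}(e^{\lambda R}-1)\bar Y_j\}$ is a supermartingale. Apply Markov's inequality with $\lambda=\pm s/R$. ∎

Write $A\approx A'$ if $(1-\delta)A'-\delta I\preceq A\preceq(1+\delta)A'+\delta I$. Suppose that $v_1,\dots,v_N\in\mathbb R^n$ are adapted, have entries bounded by $C$, and $N\ge n\delta^{-3}$. Then, with probability at least $1-C\delta$,
$$
\frac1N\sum v_jv_j^\top\approx\frac1N\sum\mathbb E[v_jv_j^\top\mid\text{past}],\qquad
\Big\|\frac1N\sum\big(v_j-\mathbb E[v_j\mid\text{past}]\big)\Big\|\le\delta. \tag{4}
$$
The first statement is Lemma 6 with $R=C\delta^3$, $s=\delta$ and $t=1/(C\delta)$. The second is Chebyshev's inequality.

**Lemma 7.** Assume (C1). If a random matrix $A$ satisfies $\|A\|\le C$ and $\mathcal I(\varepsilon;A)\le Cn\delta^2$, then
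$$
\mathbb E|\varepsilon^\top A\varepsilon-\operatorname{tr}A|+\mathbb E|\varepsilon^\top A\mu|\le Cn\delta^{1/3}.
$$

*Proof.* Truncate each $\varepsilon_i$ at $r=\delta^{-1/3}$ and recenter, obtaining $\varepsilon'$. Then $\mathbb E\|\varepsilon-\varepsilon'\|^2\le Cn/r^2$. At a cost of $Cn/r$, we may therefore replace $\varepsilon$ by $\varepsilon'$ and $\operatorname{tr}A$ by $\sum_iA_{ii}\operatorname{Var}\varepsilon_i'$.

Let $F$ be either of the resulting centered forms. For fixed $A$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and Hoeffding's lemma give
$$
\log\mathbb Ee^{\lambda F}\le C\lambda^2r^4n\qquad\text{for }|\lambda|\le1/(Cr^2).
$$
Apply (3) to $\lambda|F|$, with $Q$ the product of the marginals and $\lambda=\delta/r^2$. This gives $\mathbb E|F|\le Cr^2n\delta=Cn\delta^{1/3}$. ∎

### A.2 Proofs of Theorem 1 and Corollary 2

By convexity, (C3) bounds $\mathrm{KL}(P_W\|\gamma)$. Generate $A_\pm$ from $W$ by Lemma 3. Data processing gives $\mathcal I(\varepsilon;A_-,A_+)\le Cn\delta^2$.

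Let $E$ be the event (2). Its complement has probability $O(\delta)$. By Cauchy–Schwarz and the fourth-moment bound, the complement contributes at most $Cn\sqrt\delta$ to each expectation below.

Put
$$
R=H(A_+)-H_W,\qquad \bar R=H(A_+)-H(A_-)+\rho I .
$$
On $E$ we have $0\preceq R\preceq\bar R$, $R\preceq I$ and $\operatorname{tr}\bar R\le Cn\delta$. Therefore
$$
|\varepsilon^\top\Gamma Ry|\le(\varepsilon^\top\Gamma\bar R\,\Gamma^\top\varepsilon)^{1/2}\|y\|\qquad\text{on }E.
$$
The matrix $\bar R$ depends only on $A_\pm$, so Lemma 7 applies to $\Gamma\bar R\Gamma^\top$. It follows that
$$
\mathbb E\big[1_E|\varepsilon^\top\Gamma Ry|\big]\le Cn\delta^{1/6}.
$$
Lemma 7 also gives
$$
\mathbb E\big|\varepsilon^\top\Gamma H(A_+)y-\operatorname{tr}\{\Gamma H(A_+)\}\big|\le Cn\delta^{1/3}.
$$
On $E$, both $H(A_+)$ and $H_W$ are within $Cn\sqrt\delta$ of $H_\infty$ in nuclear norm. This proves Theorem 1.

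For a posterior draw, $\Delta=\mathbb E[\varepsilon^\top H_Wy]$. The first claim of Corollary 2 follows by taking $\Gamma=I$.

The Jacobian of $y\mapsto\mathbb E_{\pi_y}f$ is $\operatorname{Cov}_{\pi_y}(f)$. For Gaussian noise, Stein's identity therefore gives $\mathbb E\,\mathrm{FV}=\Delta$. Integrability follows from $\mathbb E_{\pi_y}\|y-f\|^2\le2\mathcal F(y)$ and (1). By the law of total variance,
$$
\mathrm{FV}=\mathbb E_{\pi_y}\operatorname{tr}H_W+\operatorname{tr}\operatorname{Cov}_{\pi_y}(H_Wy).
$$
The first term is within $Cn^{1-\kappa}$ of $D$ in $L^1$. The second is nonnegative, and taking expectations shows that
$$
\mathbb E\operatorname{tr}\operatorname{Cov}_{\pi_y}(H_Wy)\le Cn^{1-\kappa}. \tag{5}
$$
The second claim follows. ∎

### A.3 Proof of Theorem 4

Draw $2n$ observations and train on a uniformly random subset $S$ of size $n$, presented in random order. Let $s_i=1$ for $i\in S$ and $s_i=-1$ otherwise. In this proof, $y$, $\Psi=\Psi_L$ and $K=\Psi\Psi^\top$ refer to all $2n$ points, and all information quantities are conditional on those points.

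Apply Lemma 3 to the conditional law of $W$. Then $\mathcal I(s;A_-,A_+)\le Cn\delta^2$. By (C3) and convexity, (2) holds with overall probability at least $1-C\delta$.

Let $p_i$ be the prediction at $x_i$ of ridge regression with kernel $K$ trained on $S\setminus\{i\}$. The average of $\ell(y_i,p_i)$ over $S$ is $\widehat{\mathcal R}$. The average over $S^c$ is within $n^{-1/2}$ of $\mathcal R$ in $L^1$. It therefore suffices to show
$$
\mathbb E\Big|\sum_is_i\ell(y_i,p_i)\Big|\le Cn\delta^{1/12}\log n. \tag{6}
$$
Independently of everything else, form a set $\mathcal T$ by including each index with probability $\tau=\delta^{1/6}$. Put $S'=S\setminus\mathcal T$ and $J=S\cap\mathcal T$. Let $q$ be the vector of ridge predictions with kernel $K$ trained on $S'$.

**The first step: Training points control most other points.** Let $\bar A=A_++\rho I$. Write $\|h\|_A=\min\{\|v\|:A^{1/2}v=h\}$, a quantity that decreases as $A$ increases.

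Let $\omega_i=\mathbb P(s_i=1\mid A_\pm,s_1,\dots,s_{i-1})$ and $G=\{i:\omega_i\ge1/4\}$. The chain rule gives
$$
\sum_i\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\omega_i)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le\log(2n+1)+Cn\delta^2 .
$$
Hence $\mathbb E|G^c|\le Cn\delta^2$.

Apply Lemma 6 to $1\{i\in S'\}v_iv_i^\top$, where the $v_i$ are the columns of $\bar A^{1/2}$ and $\|v_i\|^2\le C$. With probability at least $1-C/n$,
$$
\|h_G\|^2\le C\log n\,\big(\|h_{S'}\|^2+\|h\|_{\bar A}^2\big)\quad\text{for all }h. \tag{7}
$$

**The second step: $p$ and $q$ are close on $\mathcal T$.** Write $\Sigma_S=I+\Psi_S^\top\Psi_S$, and similarly for $S'$. Apply Lemma 6 to the thinning, in the row space of $\Psi_S$. With probability at least $1-C/n$,
$$
\Sigma_S\preceq C\log n\,\Sigma_{S'}. \tag{8}
$$
Let $\hat a,\hat a'$ be the ridge coefficients for $S,S'$. Let $r=y_S-\Psi_S\hat a$, so that $\|r\|^2\le Cn$. The normal equations give $\hat a-\hat a'=\Sigma_{S'}^{-1}\Psi_J^\top r_J$. On (8), the vector $h=\Psi(\hat a-\hat a')$ thus satisfies
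$$
\|h_{S'}\|^2+\|h\|_K^2\le r_J^\top\Psi_J\Sigma_{S'}^{-1}\Psi_J^\top r_J\le C\log n\,\|r_J\|^2 .
$$
We have $\mathbb E\|r_J\|^2\le C\tau n$, and $K\preceq\bar A$ on (2). By (7),
$$
\mathbb E\sum_{i\notin S}\min(1,|h_i|)\le Cn\sqrt\tau\log n .
$$
For $i\notin S$, we have $h_i=p_i-q_i$, and this number does not depend on whether $i\in\mathcal T$. Restricting the sum to $\mathcal T$ therefore multiplies its mean by $\tau$.

For the indices in $J$, let $H=H(K_{SS})$, let $H^\circ$ be its off-diagonal part, and put $e_i=y_i-p_i=r_i/(1-H_{ii})$. Since $H_{ii}\le K_{ii}/(1+K_{ii})$, we have $\|e\|^2\le Cn$. The block-deletion formula $(I-H_{JJ})(y-q)_J=r_J$ gives
$$
(I-H_{JJ})(p-q)_J=H^\circ_{JJ}e_J .
$$
On (8), the matrix $(I-H_{JJ})^{-1}=I+\Psi_J\Sigma_{S'}^{-1}\Psi_J^\top$ has norm at most $C\log n$. Also,
$$
\mathbb E_{\mathcal T}\|H^\circ_{JJ}e_J\|^2\le\tau^3\|H^\circ e\|^2+\tau^2\sum_{i,j}(H^\circ_{ij})^2e_j^2\le C\tau^2n .
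$$
Use Cauchy–Schwarz with $\mathbb E|J|=\tau n$, and add the bound for $i\notin S$. We obtain
$$
\mathbb E\sum_{i\in\mathcal T}\min(1,|p_i-q_i|)\le Cn\tau^{3/2}\log n. \tag{9}
$$

**The third step: A short description of $q$.** Work on (2). Write $q=K\alpha$, where $\alpha=y-q$ on $S'$ and $\alpha=0$ elsewhere. Then $\alpha^\top(K+I)\alpha\le Cn$. Put
$$
Z=K-A_-+\rho I,\qquad\bar Z=A_+-A_-+\rho I,\qquad u=Z\alpha .
$$
Since $0\preceq Z\preceq\bar Z$, we have $\|u\|_{\bar Z}^2\le\alpha^\top Z\alpha\le Cn$. Thus $\|u\|\le Cn$, and $u$ lies within $C\delta^{1/4}\sqrt n$ of the span of the eigenvectors of $\bar Z$ with eigenvalue at least $\sqrt\delta$. This span has dimension at most $Cn\sqrt\delta$.

Round $u$ to a point $\tilde u$ in a $1$-net of the ball of radius $Cn$ in that span. The net depends only on $A_\pm$ and has log-cardinality at most $Cn\sqrt\delta\log n$. Off the event (2), set $\tilde u=0$. On (2),
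$$
q=A_-\alpha+\tilde u+w,\qquad\|w\|\le C\delta^{1/4}\sqrt n .
$$

Let $P$ be the ridge prediction map for kernel $A_-$ and training set $S'$, that is,
$$
Pv=(A_-)_{\cdot S'}\{(A_-)_{S'S'}+I\}^{-1}v_{S'}.
$$
Define $\tilde q=\tilde u+P(y-\tilde u)$. Solving for $\alpha$ gives $A_-\alpha=P(y-\tilde u-w)$, so $q-\tilde q=w-Pw$. Both $\|(Pw)_{S'}\|$ and $\|Pw\|_{A_-}$ are at most $\|w\|$, and $A_-\preceq\bar A$. By (7),
$$
\mathbb E\sum_i\min(1,|q_i-\tilde q_i|)\le Cn\delta^{1/4}\log n. \tag{10}
$$

**The fourth step: The information bound.** The vector $\tilde q$ is determined by $(\mathcal T,S',A_\pm,\tilde u)$. Given these variables, the chain rule bounds the expected divergence of $s_{\mathcal T}$ from independent uniform signs by
$$
\log(2n+1)+Cn\delta^2+Cn\sqrt\delta\log n .
$$
Hoeffding's lemma and (3) then give
$$
\mathbb E\Big|\sum_{i\in\mathcal T}s_i\ell(y_i,\tilde q_i)\Big|\le Cn\,(\tau\sqrt\delta\log n)^{1/2}. \tag{11}
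$$
Finally, $\sum_{i\in\mathcal T}s_i\ell(y_i,p_i)$ is within $\sqrt{2\tau n}$ of $\tau\sum_is_i\ell(y_i,p_i)$ in $L^1$. Combining this with (9)–(11) and dividing by $\tau$ proves (6). ∎

## B Proof of Lemma 3

We write the proof for $n$ inputs; doubling their number changes only the constants. Call $(A_-,A_+,k)$, with $A_\pm\succeq0$ and $k\in\mathbb R^n$, a *$\rho$-bracket* for $K$ if
$$
A_--\rho I\preceq K\preceq A_+,\qquad\max_i|(A_\pm)_{ii}-K_{ii}|\le\rho,\qquad\|k-\operatorname{diag}K\|\le\rho .
$$
The last condition is in the Euclidean norm. This precision keeps errors in the variances from accumulating across coordinates. We construct brackets layer by layer, starting from $(K_0,K_0,\operatorname{diag}K_0)$.

**The first step: Replacing a layer by a measure.** Let $z_1,\dots,z_M$ be the columns of $\Psi_{l-1}W_l$. Let $\nu_{l,j}$ be the law of $z_j$ given the earlier layers and the first $j-1$ columns of $W_l$. Put
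$$
\nu_l=\frac1M\sum_j\nu_{l,j},\qquad\bar K_l=\int\phi(z)\phi(z)^\top d\nu_l .
$$
The chain rule, data processing and convexity give
$$
\sum_l\mathbb E\,\mathrm{KL}\big(\nu_l\,\|\,N(0,K_{l-1})\big)\le\mathrm{KL}(P_W\|\gamma)/M .
$$
Use Markov's inequality, and apply (4) to $\phi(z_j)$ and to its entrywise square. Outside an event of the probability allowed in the lemma, every layer satisfies
$$
\mathrm{KL}\big(\nu_l\,\|\,N(0,K_{l-1})\big)\le\delta^9,\qquad K_l\approx\bar K_l,\qquad\|\operatorname{diag}(K_l-\bar K_l)\|\le\delta. \tag{12}
$$

**The second step: An approximate heat flow.** Fix an integer $m\ge10/c+1$, so that $n\delta^{m+1}\le\delta^2$. For $h\in\{\phi,\phi^2\}$ and $t$ of either sign, put
$$
h_t=\sum_{r=0}^m\frac{(t/2)^r}{r!}h^{(2r)} .
$$
Let $g\sim N(0,1)$. For $|s|,|t|\le C\delta$ and $0\le v\le C\delta$, Taylor's formula gives
$$
\sup_x|\mathbb Eh_t(x+\sqrt v\,g)-h_{t+v}(x)|\le C\delta^{m+1},\qquad\sup_x|h_t(x)-h_s(x)|\le C|t-s|. \tag{13}
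$$
We also use the elementary inequality
$$
x^2\le(1+\delta)(x+e)^2+C\delta\qquad\text{when }|e|\le C\delta. \tag{14}
$$

In the next two steps, write $K=K_{l-1}$, $\nu=\nu_l$ and $\bar K=\bar K_l$. Assume that (12) holds and that $(A_-,A_+,k)$ is a $\rho$-bracket for $K$, with $\delta\le\rho\le C\delta$.

Let $t_i^\pm$ be $k_i-(A_\pm)_{ii}$ truncated to $[-2\rho,2\rho]$. For a bracket, the truncation has no effect. Define
$$
\psi_\pm(z)=\big(\phi_{t_i^\pm}(z_i)\big)_{i\le n},\qquad\chi(z)=\big((\phi^2)_{t_i^+}(z_i)\big)_{i\le n}.
$$
These maps have bounded entries and depend only on the bracket.

**The third step: The upper bound.** Let $z\sim\nu$ and $\zeta\sim N(0,A_+-K)$ be independent, and let $\nu_+$ be the law of $z+\zeta$. By data processing,
$$
\mathrm{KL}\big(\nu_+\,\|\,N(0,A_+)\big)\le\delta^9 .
$$
Since $t_i^++\operatorname{Var}\zeta_i=k_i-K_{ii}$, (13) gives, for every $z$,
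$$
\|\mathbb E_\zeta\psi_+(z+\zeta)-\phi(z)\|+\|\mathbb E_\zeta\chi(z+\zeta)-\phi^2(z)\|\le C\delta .
$$
Put $\Sigma_+=\int\psi_+\psi_+^\top d\nu_+$. By (14) and Jensen's inequality,
$$
\bar K\preceq(1+\delta)\Sigma_++C\delta I,\qquad\Big\|\int\chi\,d\nu_+-\operatorname{diag}\bar K\Big\|\le C\delta. \tag{15}
$$
Also, (13) gives $(\Sigma_+)_{ii}=\bar K_{ii}+O(\delta)$.

**The fourth step: The lower bound.** The measure $\nu$ may omit a small set that carries much of the variance in some direction. We discard the auxiliary neurons that are likely to fall in this set.

Let $O$ be the set where the density of $\nu$ with respect to $N(0,K)$ is below $1-\delta$. The function $x\log x-x+1$ is nonnegative, and is at least $(1-x)^2/2$ on $[0,1]$. By (12), $O$ therefore has Gaussian measure at most $2\delta^7$.

Construct $z,z',z^-$ on one space so that:

- $z\sim N(0,K)$, and $z'-z\sim N(0,\rho I)$ is independent of $z$;
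- $z^-\sim N(0,A_-)$, and $z'-z^-\sim N(0,K+\rho I-A_-)$ is independent of $z^-$.

Both descriptions give $z'\sim N(0,K+\rho I)$, so they can be glued along $z'$. Let
$$
G=\{z^-:\mathbb P(z\in O\mid z^-)\le\delta^2\}.
$$
Then $\mathbb P(z^-\notin G)\le2\delta^5$. The law $\nu_-$ of $z^-$ conditioned on $G$ consequently satisfies
$$
\mathrm{KL}\big(\nu_-\,\|\,N(0,A_-)\big)\le4\delta^5 .
$$

Fix a unit vector $u$ and put $F=u^\top\phi_{-\rho}(z')$. Given $z$, the coordinates of $\phi_{-\rho}(z')$ are independent with variances $O(\delta)$. By (13) and (14),
$$
\mathbb E[F^2\mid z]\le(1+\delta)\{u^\top\phi(z)\}^2+C\delta,\qquad\mathbb E[F\mid z^-]=u^\top\psi_-(z^-)+O(\delta). \tag{16}
$$
Given $z^-$, let $Q$ be the Taylor polynomial of $F$ of degree $m$ in $z'-z^-$. Each coordinate of this increment has variance at most $2\rho$. Hence
$$
\mathbb E[(F-Q)^2\mid z^-]\le Cn\delta^{m+1}\le C\delta^2 .
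$$
A polynomial of degree $m$ in a Gaussian vector satisfies $\mathbb EQ^4\le9^m(\mathbb EQ^2)^2$ (Janson, 1997, Chapter 5). For $z^-\in G$, Cauchy–Schwarz thus gives
$$
\mathbb E[F^21\{z\in O\}\mid z^-]\le C\delta\,\mathbb E[F^2\mid z^-]+C\delta^2. \tag{17}
$$
Put $\Sigma_-=\int\psi_-\psi_-^\top d\nu_-$. Using the definition of $O$, then (16), (17) and Jensen's inequality, we get
$$
\begin{aligned}
u^\top\bar Ku&\ge(1-\delta)\,\mathbb E\big[\{u^\top\phi(z)\}^21\{z\notin O\}\big]\\
&\ge(1-C\delta)\,\mathbb E\big[F^21\{z\notin O\}\big]-C\delta\\
&\ge(1-C\delta)\,\mathbb E\big[F^21\{z^-\in G\}\big]-C\delta\\
&\ge(1-C\delta)\,u^\top\Sigma_-u-C\delta .
\end{aligned}\tag{18}
$$
For the diagonal, consider the list
$$
(\Sigma_-)_{ii},\quad\mathbb E\phi(z_i^-)^2,\quad\mathbb E\phi(z_i')^2,\quad\mathbb E\phi(z_i)^2,\quad\bar K_{ii}.
$$
By (13) and Pinsker's inequality, consecutive terms differ by $O(\delta)$.

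**The fifth step: Sampling and information.** Given $W$ and all earlier draws, take $N=\lceil n\delta^{-3}\rceil$ independent samples from each of $\nu_\pm$. Let $\hat\Sigma_\pm$ be the empirical second moments of $\psi_\pm$. Let $k'$ be the empirical mean of $\chi$ over the sample from $\nu_+$. For a sufficiently large constant $C'$, set
$$
A_+'=(1+C'\delta)\hat\Sigma_++C'\delta I,\qquad A_-'=(1-C'\delta)\hat\Sigma_- .
$$
By (4), (12), (15), (18) and the diagonal estimates, $(A'_-,A'_+,k')$ is a $C\delta$-bracket for $K_l$ with conditional probability at least $1-C\delta$.

If (12) fails, or the previous triple is not a bracket, use the same formulas with $\nu_\pm=N(0,A_\pm)$. In every case, the conditional divergence of the new samples from
$$
N(0,A_+)^{\otimes N}\otimes N(0,A_-)^{\otimes N}
$$
is at most $N(\delta^9+4\delta^5)\le Cn\delta^2$. This reference law depends only on the earlier draws. By the chain rule, the mutual information between $W$ and all the draws is at most $CLn\delta^2$. The final bracket is a function of the draws, which proves the information bound and the first two parts of (2).

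**The sixth step: The nuclear norm.** We use a layerwise Wasserstein argument, as in Basteri and Trevisan (2024). Let $w(A,A')$ be the $2$-Wasserstein distance between $N(0,A)$ and $N(0,A')$. Then
$$
w(A,A')^2\le\|A-A'\|_*\le(\sqrt{\operatorname{tr}A}+\sqrt{\operatorname{tr}A'})\,w(A,A').
$$
The first inequality follows from $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_*$ (Powers and Størmer, 1970). The second is Cauchy–Schwarz applied to an optimal coupling.

Any pair of random vectors has the same second moments as some centered Gaussian pair. Therefore
$$
w(\Phi(A),\Phi(A'))\le\|\phi'\|_\infty\,w(A,A').
$$
By (12) and Pinsker's inequality, $\|K_l-\Phi(K_{l-1})\|_*\le Cn\delta$. Induction on $l$ gives $w(K_L,K_\infty)\le C\sqrt{n\delta}$, and the last part of (2) follows. ∎

## C Proofs of the propositions

We use the following standard facts:
$$
\mathcal F(y)=\min_Q\big\{\mathrm{KL}(Q\|\gamma)+\tfrac12\mathbb E_Q\|y-f\|^2\big\},\quad\nabla\mathcal F=y-\mathbb E_{\pi_y}f,\quad\nabla^2\mathcal F=I-\operatorname{Cov}_{\pi_y}(f). \tag{19}
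$$

### C.1 Proof of Proposition 1

Let $d=\lfloor n^{c/4}\rfloor$. Choose unit vectors with $|x_i^\top x_j|\le d^{-1/3}$ for $i\ne j$; random vectors have this property with high probability.

The Hermite expansion of $\tanh$ gives $K_\infty=\sum_rb_r^2(XX^\top)^{\circ r}$, where the powers are entrywise and infinitely many $b_r$ are nonzero. For a large fixed $r$ with $b_r\neq0$, we have $(XX^\top)^{\circ r}\succeq I/2$. Hence $D\ge c_1n$ for some $c_1>0$.

For $w\sim N(0,I_d)$, the variable $\phi(Xw)^\top(I-H_\infty)\phi(Xw)$ has mean $D$ and is at most $n$. We can thus choose $w_*$ with $\|w_*\|^2\le Cd$ such that $\mu=\phi(Xw_*)$ satisfies
$$
\mu^\top(I-H_\infty)\mu\ge c_1n/2. \tag{20}
$$

We claim that, uniformly over $\|y\|^2\le Cn$ and $|t|\le1$,
$$
|\mathcal F(y+t\mu)-\mathcal F(y)|=o(n). \tag{21}
$$
Draw $\theta\sim\pi_y$. Replace its first $k=\lceil\sqrt M\rceil$ neurons by independent ones, with $a_j\sim N(t\sqrt M/k,1)$ and $w_j\sim N(w_*,I/n)$. The divergence from $\gamma$ increases by at most $Ckd\log n=o(n)$. The new neurons contribute $t\mu$ to the output, with mean squared error at most $C(1+kn/M)=o(n)$.

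By exchangeability, the contribution of the removed neurons has mean squared norm at most
$$
\frac{k^2}{M^2}\mathbb E\|f\|^2+\frac{kn}{M^2}\mathbb E\|a\|^2=o(n),
$$
because $\mathbb E\|f\|^2\le Cn$ and $\mathbb E\|a\|^2\le M+\|y\|^2$. Thus (19) gives $\mathcal F(y+t\mu)\le\mathcal F(y)+o(n)$. Exchanging the roles of $y$ and $y+t\mu$ proves (21).

Since $\nabla^2\mathcal F\preceq I$, (21) implies $t\mu^\top\nabla\mathcal F(y)\ge-o(n)-t^2n/2$ for both signs of $t$. Letting $t\to0$ slowly gives
$$
\mu^\top(y-\mathbb E_{\pi_y}f)=o(n).
$$
On the other hand, (20) gives $\mu^\top(y-H_\infty y)\ge c_1n/2-O_p(\sqrt n)$. Subtract the two relations and use $\|\mu\|^2\le n$. ∎

### C.2 Proof of Proposition 2

Let $v=\mathbb E\tanh^2(g)$ with $g\sim N(0,1)$, so that $D=nv/(1+v)$. Put $F(s)=\mathbb E\mathcal F(y)$ for $y\sim N(0,sI_n)$. For $s\ge1$, the heat equation, (19) and Stein's identity give
$$
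F'(s)=\tfrac12\{n-\mathbb E_\mu\Delta(\mu)\},\qquad\mu\sim N(0,(s-1)I_n). \tag{22}
$$
Given $a$, the outputs are i.i.d. under the prior, each distributed as $\zeta=M^{-1/2}\sum_ja_j\tanh(g_j)$. Integrate out $W$ and apply (3) with $a\sim N(0,2I_M)$. This gives
$$
F(s)\le M+n\,\mathbb E_{a,g}\big[-\log\mathbb E_\zeta e^{-(\sqrt s\,g-\zeta)^2/2}\big].
$$
By Lindeberg's theorem, the conditional law of $\zeta$ tends to $N(0,2v)$. The integrand lies between $0$ and $(sg^2+\|a\|^2/M)/2$, so it is uniformly integrable. For fixed $s$ and large $n$, therefore,
$$
F(s)/n\le b+1+\frac{s}{2(1+2v)} .
$$
Now $F(1)\ge0$ and $1/(1+2v)<1/(1+v)=1-D/n$. Integrate (22) over $[1,s_0]$ for a sufficiently large constant $s_0$. It follows that $\mathbb E_\mu\Delta(\mu)\ge D+2c_0n$ for some $s\in[1,s_0]$ and a constant $c_0>0$.

Since $|\Delta(\mu)|\le C(n+\|\mu\|^2)$, signals with $\|\mu\|^2>2s_0n$ contribute $o(n)$ to this average. The claim follows with $B=2s_0$. ∎

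## D Proof of Theorem 5

The divergence from $\pi_y$ is nonincreasing in time, and $d\pi_y/d\gamma\le e^{\mathcal F(y)}$. By (1), $\mathbb E\,\mathrm{KL}(P_{W_t\mid y}\|\gamma)\le Cn$ for every $t$. Theorem 1 and Corollary 2 then give
$$
\mathbb E|\varepsilon^\top m_t-\Delta|+\mathbb E|\operatorname{tr}H_{W_t}-\Delta|\le Cn^{1-\kappa}. \tag{23}
$$
Let $\mathbb E^{\rm st}$ denote expectation for the stationary process, given $y$. The divergence between the actual and stationary path laws equals the divergence between their initial laws. We can therefore transfer exponential bounds by (3), at an average cost of $Bn$.

**The first step: Averaging over the output layer.** The Feynman–Kac bound (Wu, 2000) states that
$$
\log\mathbb E^{\rm st}e^{\int_0^TG(\theta_t)dt}\le T\sup_{\mathbb E_{\pi_y}h^2=1}\mathbb E_{\pi_y}\big[Gh^2-\|\nabla_ah\|^2-\eta\|\nabla_Wh\|^2\big].
$$
Given $W$, the posterior of $a$ is Gaussian with covariance at most $I$. It therefore satisfies the log-Sobolev inequality $\operatorname{Ent}(h^2)\le2\mathbb E\|\nabla_ah\|^2$. Combining this with (3), conditionally on $W$, yields
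$$
\log\mathbb E^{\rm st}e^{\int_0^TG(\theta_t)dt}\le\frac T2\sup_W\log\mathbb E_{\pi_y}[e^{2G}\mid W]. \tag{24}
$$
Unbounded $G$ is handled by truncation and Fatou's lemma.

Put $m=H_Wy$ and $\xi=f-m$. Under $\pi_y$, given $W$, we have $\xi\sim N(0,H_W)$. Taking $G=u^\top\xi$ in (24) gives $\mathbb E^{\rm st}e^{Tu^\top\bar\xi}\le e^{T\|u\|^2}$. Averaging over $u\sim N(0,I/(4T))$ gives $\mathbb E^{\rm st}e^{T\|\bar\xi\|^2/8}\le2^{n/2}$. By (3),
$$
\mathbb E\|\bar\xi\|^2\le Cn/T. \tag{25}
$$
Together with (23), this proves the bound for $\varepsilon^\top\bar f$.

Next let $G_0=\|f\|^2-\|m\|^2-\operatorname{tr}H_W$. Since $H_W\preceq I$ and $\|m\|\le\|y\|$, a Gaussian integral gives
$$
\log\mathbb E_{\pi_y}[e^{2\lambda G_0}\mid W]\le C\lambda^2(n+\|y\|^2)\qquad\text{for }|\lambda|\le1/8 .
$$
Using (24) and (3) with $\lambda=\pm1/(8\sqrt T)$, we obtain $\mathbb E|\bar G_0|\le Cn/\sqrt T$. Finally,
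$$
\mathrm{LFV}-V=\frac1T\int_0^T\operatorname{tr}H_{W_t}\,dt+\bar G_0-2\bar m^\top\bar\xi-\|\bar\xi\|^2 .
$$
By (23) and (25), the first assertion follows.

**The second step: The bound on $V$.** For a stationary start, $\mathbb EV\le\mathbb E\operatorname{tr}\operatorname{Cov}_{\pi_y}(H_Wy)$. With Gaussian noise, (5) gives the last assertion of the theorem.

For a general start, we use the forward–backward decomposition of Lyons and Zheng (1988). The variable
$$
Y=W_t-W_0+\eta\int_0^t\nabla_WU\,ds
$$
has law $N(0,2\eta tI)$. Under stationarity, so does the same functional $Y'$ of the reversed path, and $W_t-W_0=(Y-Y')/2$. Hence $\mathbb E^{\rm st}e^{F(W_t-W_0)}\le\mathbb Ee^{F(Y)}$ for every convex $F$.

Let $\Lambda_l=W_l(t)-W_l(0)$, with $t\le T$ and $\eta>0$; if $\eta=0$, then $V=0$. Take $F=\|X\Lambda_1\|_F^2/(Cn\eta T)$, or $F=\|\Lambda_l\|^2/(C\eta T)$ for $l\ge2$. In both cases, standard Gaussian bounds give $\log\mathbb Ee^{F(Y)}\le CM$. By (3),
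$$
\mathbb E\|X\Lambda_1\|_F^2\le CnM\eta T,\qquad\mathbb E\|\Lambda_l\|^2\le CM\eta T\quad(l\ge2).
$$
For $l\ge2$, the event $\|W_l\|>4\sqrt M$ has prior probability at most $e^{-2M}$. By (3), its probability at time $0$ is at most $Cn/M$. Outside these events, the Lipschitz property of $\phi$ and the bound $\|\Psi_l\|_F^2\le Cn$ give, by induction on the layer,
$$
\|\Psi_L(t)-\Psi_L(0)\|_F^2\le\frac CM\Big(\|X\Lambda_1\|_F^2+n\sum_{l\ge2}\|\Lambda_l\|^2\Big).
$$
The resolvent identity gives $\|H(\Psi\Psi^\top)-H(\Psi'\Psi'^\top)\|\le\min(1,\|\Psi-\Psi'\|)$. Also, (C1) gives $\mathbb E(\|y\|^2-Cn)_+\le C\sqrt n$. Therefore
$$
\mathbb E\|m_t-m_0\|^2\le Cn\,(n\eta T+n/M)+C\sqrt n .
$$
Since $V\le T^{-1}\int_0^T\|m_t-m_0\|^2dt$, the proof is complete. ∎
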